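# COUPLED STATIONARITY CONDITIONS FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow showed that a local minimizer of a mathematical program with equilibrium constraints (MPEC) is A-stationary under an Abadie-type constraint qualification. This was later sharpened to M-stationarity and to Harder's conditions, all of which restrict each biactive pair of multipliers separately. We prove a stronger multiplier theorem under the Guignard-type constraint qualification. The non-strict sign patterns of the M-multipliers correspond to subcubes of the cube of branches, and an integer combination of their indicator functions is identically one. This yields necessary optimality conditions that couple different pairs.

We also prove a converse. Among the conditions on $k$ biactive pairs that are built from the nonnegative quadrant and finitely many nonpositive rays, our theorem yields exactly those that remain necessary when all further biactive pairs must satisfy a one-sided M-condition. At least $2^{2^{k-1}}$ refinements of M-stationarity are minimal in this class, whereas Harder's theorem provides $2^k$.

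**Key Words.** Mathematical programs with equilibrium constraints, Abadie constraint qualification, Guignard constraint qualification, M-stationarity, Brouwer degree.

## 1 Introduction

We study the *mathematical program with equilibrium constraints* (MPEC)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{1}
$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$. Background can be found in [14, 15].

The usual stationarity concepts for (1) differ in what they require of the multiplier pairs $(\lambda_i^G,\lambda_i^H)$ at the *biactive* indices, where $G_i$ and $H_i$ both vanish. Flegel and Kanzow [4, Theorem 3.11] proved that, at a local minimizer satisfying their constraint qualification MPEC-ACQ, one member of each pair can be taken nonnegative. This is A-stationarity. The conclusion was strengthened to M-stationarity in [5, 18], and the hypothesis was weakened to MPEC-GCQ in [6, 7]; see [11] for an elementary proof. Further refinements, which involve directions or additional multipliers, appear in [1, 8, 9].

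The closest work to ours is that of Harder [12]. He showed that, under MPEC-GCQ, each biactive pair can be taken either nonnegative or on a nonpositive ray prescribed in advance. The case of the coordinate rays is also studied in [17] under the name piecewise M-stationarity.

Each of these sign conditions treats the biactive pairs one at a time. In this paper we ask which joint conditions on several pairs are necessary for optimality. Our main result, Theorem 3.3, is an integer identity for the multipliers at a local minimizer satisfying MPEC-GCQ. It contains the theorems of Flegel and Kanzow and of Harder, and it guarantees multipliers that these theorems do not provide.

We then show that the identity is best possible in the following sense. Call a condition on $k$ biactive pairs *admissible* if it can always be imposed together with Harder's one-sided M-condition on the remaining biactive pairs. Theorem 3.5 characterizes all closed admissible conditions topologically. For unions of products of the nonnegative quadrant and finitely many nonpositive rays, Theorem 3.7 shows that the admissible conditions are exactly those that follow from our identity. The characterization is unchanged if one considers only affine MPECs satisfying MPEC-MFCQ.

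Section 2 collects definitions and two simple lemmas. The main results are proved in Section 3. Section 4 compares the new conditions with Harder's, and Section 5 gives a summary.

For $r\in\mathbb R$ we put $r_+:=\max\{r,0\}$ and $r_-:=\max\{-r,0\}$. A vector $w\in\mathbb R^{2k}$ is written as $(w_1,\dots,w_k)$ with pairs $w_i=(u_i,v_i)$. The nonnegative quadrant is $\mathbb R^2_+$.

## 2 Constraint Qualifications and Multiplier Sets

Let $z^*$ be feasible for (1). We use the index sets $\mathcal I_g:=\{i\mid g_i(z^*)=0\}$ and

$$
\begin{aligned}
\alpha&:=\{i\mid G_i(z^*)=0<H_i(z^*)\},\\
\beta&:=\{i\mid G_i(z^*)=0=H_i(z^*)\},\\
\gamma&:=\{i\mid G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}
$$

All stationarity concepts below coincide if $\beta=\emptyset$. Unless stated otherwise, we therefore number the constraints so that $\beta=\{1,\dots,k\}$ with $k\ge1$.

Let $\mathcal T(z^*)$ be the Bouligand tangent cone of the feasible set at $z^*$. The cone $\mathcal T^{lin}_{\rm MPEC}(z^*)$ consists of all $d\in\mathbb R^n$ with

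$$
\begin{aligned}
&\nabla g_i(z^*)^Td\le0\quad(i\in\mathcal I_g), &&\nabla h_i(z^*)^Td=0\quad(i=1,\dots,p),\\
&\nabla G_i(z^*)^Td=0\quad(i\in\alpha), &&\nabla H_i(z^*)^Td=0\quad(i\in\gamma),\\
&\min\{\nabla G_i(z^*)^Td,\ \nabla H_i(z^*)^Td\}=0 &&(i\in\beta).
\end{aligned}\tag{2}
$$

**Definition 2.1** *The point $z^*$ satisfies MPEC-ACQ if $\mathcal T(z^*)=\mathcal T^{lin}_{\rm MPEC}(z^*)$. It satisfies MPEC-GCQ if these two cones have the same dual cone.*

Clearly MPEC-ACQ implies MPEC-GCQ. The stronger condition MPEC-MFCQ has two parts. The gradients $\nabla h_i(z^*)$ ($i=1,\dots,p$), $\nabla G_i(z^*)$ ($i\in\alpha\cup\beta$) and $\nabla H_i(z^*)$ ($i\in\gamma\cup\beta$) must be linearly independent, and some $d$ orthogonal to all of them must satisfy $\nabla g_i(z^*)^Td<0$ for $i\in\mathcal I_g$.

A *multiplier* at $z^*$ is a vector $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ with

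$$
\begin{gathered}
0=\nabla f(z^*)+\sum_{i=1}^m\lambda_i^g\nabla g_i(z^*)+\sum_{i=1}^p\lambda_i^h\nabla h_i(z^*)-\sum_{i=1}^l\big[\lambda_i^G\nabla G_i(z^*)+\lambda_i^H\nabla H_i(z^*)\big],\\
\lambda^g\ge0,\qquad g(z^*)^T\lambda^g=0,\qquad \lambda^G_\gamma=0,\qquad\lambda^H_\alpha=0 .
\end{gathered}\tag{3}
$$

Only the biactive components matter to us, so we introduce the convex set

$$
W(z^*):=\big\{\big((\lambda^G_i,\lambda^H_i)\big)_{i\in\beta}\ \big|\ \lambda\text{ satisfies (3)}\big\}\subseteq\mathbb R^{2k}.
$$

For $s\in[0,1]$ we put

$$
R_s:=\{(u,v)\mid u\le0,\ v\le0,\ (1-s)u=sv\},\qquad R_*:=\mathbb R^2_+,\qquad A_s:=R_*\cup R_s.\tag{4}
$$

Thus $R_0$ is the nonpositive $v$-axis and $R_1$ is the nonpositive $u$-axis. The point $z^*$ is called

- *A-stationary* if some $w\in W(z^*)$ has $u_i\ge0$ or $v_i\ge0$ for every $i$;
- *M-stationary* if some $w\in W(z^*)$ has $w_i\in A_0\cup A_1$ for every $i$;
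- *strongly stationary* if some $w\in W(z^*)$ has $w_i\in R_*$ for every $i$;
- *MPEC-linearized B-stationary* if $\nabla f(z^*)^Td\ge0$ for all $d\in\mathcal T^{lin}_{\rm MPEC}(z^*)$.

In this notation, Harder's theorem [12] says that a local minimizer with MPEC-GCQ satisfies

$$
W(z^*)\cap(A_{\sigma_1}\times\dots\times A_{\sigma_k})\ne\emptyset\qquad\text{for every }\sigma\in[0,1]^k.\tag{5}
$$

We refer to $w_i\in A_0$ as the *one-sided M-condition*.

We encode the partitions of $\beta$, or *branches*, by vectors $\sigma\in\{0,1\}^k$, and we set

$$
B_\sigma:=\{w\in\mathbb R^{2k}\mid u_i\ge0\text{ if }\sigma_i=0,\ \ v_i\ge0\text{ if }\sigma_i=1\}.
$$

The next lemma is known. Its proof is the argument of [4, Theorem 3.11]; see also [11, 12].

**Lemma 2.2** *A feasible point $z^*$ is MPEC-linearized B-stationary if and only if $W(z^*)$ meets $B_\sigma$ for every $\sigma\in\{0,1\}^k$. This holds at every local minimizer satisfying MPEC-GCQ.*

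**Proof.** Given $\sigma$, replace the last line of (2) by $\nabla G_i(z^*)^Td\ge0=\nabla H_i(z^*)^Td$ if $\sigma_i=0$, and by $\nabla H_i(z^*)^Td\ge0=\nabla G_i(z^*)^Td$ if $\sigma_i=1$. The union of the resulting polyhedral cones is $\mathcal T^{lin}_{\rm MPEC}(z^*)$. By Farkas' lemma, $\nabla f(z^*)^Td\ge0$ holds on the cone belonging to $\sigma$ if and only if $W(z^*)\cap B_\sigma\neq\emptyset$.

At a local minimizer, $\nabla f(z^*)$ lies in the dual cone of $\mathcal T(z^*)$. This gives the second assertion. $\square$

Our counterexamples will all come from one family of affine programs. Given $w^1,\dots,w^N\in\mathbb R^{2k}$, consider the following MPEC in the variables $(a,b,\xi)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$:

$$
\begin{aligned}
\min\quad&\xi\\
\text{s.t.}\quad&\sum_{i=1}^k(u_i^ja_i+v_i^jb_i)-\xi\le0\quad(j=1,\dots,N),\\
&a\ge0,\quad b\ge0,\quad a^Tb=0 .
\end{aligned}\tag{6}
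$$

**Lemma 2.3** *At the origin, the program (6) satisfies MPEC-ACQ and MPEC-MFCQ, all $k$ indices are biactive, and $W(0)=\operatorname{conv}\{w^1,\dots,w^N\}$. If this polytope meets every $B_\sigma$, then the origin is a global minimizer.*

**Proof.** The feasible set is a closed cone and equals $\mathcal T^{lin}_{\rm MPEC}(0)$, so MPEC-ACQ holds. MPEC-MFCQ holds with $d=(0,0,1)$. System (3) says that $\lambda^g\ge0$, that $\sum_j\lambda^g_j=1$, and that $(\lambda_i^G,\lambda_i^H)=\sum_j\lambda^g_jw^j_i$ for all $i$. The last assertion follows from Lemma 2.2. $\square$

Taking $N=1$, we see that $W(z^*)$ can be any singleton. Hence one condition on the biactive pairs implies another at all feasible points of all MPECs only if the corresponding subsets of $\mathbb R^{2k}$ are nested.

## 3 Degree-theoretic Approach to Optimality Conditions

This section has three parts. Section 3.1 proves the multiplier theorem. Section 3.2 introduces admissible conditions and characterizes them topologically. Section 3.3 uses this characterization to prove the converse of the multiplier theorem.

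### 3.1 The Multiplier Theorem

A *grid* is a product $D=D_1\times\dots\times D_k$ of finite nonempty sets $D_i\subseteq[0,1]$. Its *types* are the elements of

$$
\bar D:=(D_1\cup\{*\})\times\dots\times(D_k\cup\{*\}).
$$

With a type $c$ we associate the closed convex cone $C_c:=R_{c_1}\times\dots\times R_{c_k}$ and the function

$$
\chi_c:D\to\{0,1\},\qquad \chi_c(\sigma)=1\iff c_i\in\{\sigma_i,*\}\ \text{ for all } i.
$$

We say that $c$ *occurs* in a set $P\subseteq\mathbb R^{2k}$ if $P\cap C_c\ne\emptyset$. A point with $w_i=0$ for some $i$ may lie in several of the cones $C_c$.

The main example is $D=\{0,1\}^k$. Here the union of the $3^k$ cones $C_c$ is the set defining M-stationarity, and $\chi_c$ is the indicator function of the subcube of branches $\sigma$ with $C_c\subseteq B_\sigma$.

**Definition 3.1** *A family $\mathcal F\subseteq\bar D$ is complete if there are integers $\nu_c$, $c\in\mathcal F$, such that*

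$$
\sum_{c\in\mathcal F}\nu_c\,\chi_c(\sigma)=1\qquad\text{for all }\sigma\in D.\tag{7}
$$

Let $Q:=[0,1]^k$. A continuous map $\Gamma:Q\to\mathbb R^{2k}$ with components $\Gamma_i(t)=(u_i(t),v_i(t))$ will be called a *Miranda map of order $k$* if, for every $i$,

$$
u_i(t)\ge0\ \text{ whenever }t_i=0,\qquad v_i(t)\ge0\ \text{ whenever }t_i=1.\tag{8}
$$

The idea of passing from the branch multipliers to a map on the cube is Harder's [12], who then applies the Poincaré–Miranda theorem.

**Lemma 3.2** *If a convex set $P\subseteq\mathbb R^{2k}$ meets every $B_\sigma$, then it contains the image of a polynomial Miranda map of order $k$.*

**Proof.** Choose $w^\tau\in P\cap B_\tau$ for each $\tau\in\{0,1\}^k$ and put

$$
\Gamma(t):=\sum_{\tau\in\{0,1\}^k}\ \Big(\prod_{i:\tau_i=1}t_i\prod_{i:\tau_i=0}(1-t_i)\Big)\,w^\tau .
$$

For $t\in Q$ this is a convex combination. If $t_i\in\{0,1\}$, only terms with $\tau_i=t_i$ contribute, which gives (8). $\square$

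We can now prove the main result. The proof counts the solutions of one system of equations for each $\sigma\in D$. The systems are designed so that a solution contributes the same sign to all systems compatible with its type.

**Theorem 3.3** *Let $z^*$ be a local minimizer of (1) satisfying MPEC-GCQ, with $\beta=\{1,\dots,k\}$, and let $D$ be any grid. Then the types occurring in $W(z^*)$ form a complete family. More generally, this holds for every convex set $P\subseteq\mathbb R^{2k}$ that meets all the cones $B_\sigma$, $\sigma\in\{0,1\}^k$.*

**Proof.** By Lemma 2.2 it suffices to treat $P$. Let $\Gamma$ be the map from Lemma 3.2. We show that the types occurring in the compact set $K:=\Gamma(Q)\subseteq P$ already form a complete family. In Steps 1 to 3 we assume that $D_i\subseteq(0,1)$ for all $i$.

*Step 1: the equations.* Let $\mathcal N:=\{(u,v)\mid u<0,\ v<0\}$. For $s\in(0,1)$ put $\rho:=s/(1-s)$ and

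$$
\psi_s(u,v):=(u_-^2-\rho^2v_-^2)(u_-^2+\rho^{-2}v_-^2)=u_-^4-v_-^4+(\rho^{-2}-\rho^2)\,u_-^2v_-^2 .
$$

The function $r\mapsto r_-^2$ is continuously differentiable, and it vanishes together with its derivative for $r\ge0$. Hence $\psi_s$ is continuously differentiable and has the following properties.

1. We have $\psi_s(u,v)=0$ if and only if $u_-=\rho v_-$, that is, if and only if $(u,v)\in A_s$.
2. We have $\psi_s(u,v)\le0$ if $u\ge0$, and $\psi_s(u,v)\ge0$ if $v\ge0$.
3. At points outside $\mathcal N$, neither the value nor the gradient of $\psi_s$ depends on $s$.

For $\delta>0$ and $\sigma\in D$ define $F^\sigma:\mathbb R^k\to\mathbb R^k$ by

$$
F^\sigma_i(t):=\psi_{\sigma_i}(\Gamma_i(t))+\delta(2t_i-1).
$$

By Sard's lemma, the critical values of a continuously differentiable map $\mathbb R^k\to\mathbb R^k$ form a null set. We may therefore choose $y$ with $\|y\|_\infty<\delta$ that is a regular value of all the finitely many maps $F^\sigma$.

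By (8) and property 2, we have $F_i^\sigma\le-\delta$ on the face $t_i=0$ of $Q$, and $F_i^\sigma\ge\delta$ on the face $t_i=1$. The same inequalities hold along the linear homotopy from $F^\sigma$ to the map $t\mapsto(\delta(2t_i-1))_{i=1}^k$. This homotopy thus avoids $y$ on $\partial Q$. Homotopy invariance of the Brouwer degree and its formula at a regular value [2, Chapter 1] give

$$
\sum_{t\in Q,\ F^\sigma(t)=y}\operatorname{sign}\det\nabla F^\sigma(t)=1\qquad\text{for all }\sigma\in D,\tag{9}
$$

where each sum is finite.

*Step 2: sorting the solutions.* For $c\in\bar D$ let

$$
Z_c:=\{t\in Q\mid \Gamma_i(t)\notin\mathcal N\text{ if }c_i=*,\ \ \Gamma_i(t)\in\mathcal N\text{ if }c_i\ne*\}.
$$

Two vectors $\sigma$ with $\chi_c(\sigma)=1$ differ only at indices with $c_i=*$. By property 3, at a point $t\in Z_c$ both $F^\sigma(t)$ and $\nabla F^\sigma(t)$ are the same for all such $\sigma$. Consequently the integer

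$$
\nu_c:=\sum_{t\in Z_c,\ F^\sigma(t)=y}\operatorname{sign}\det\nabla F^\sigma(t)
$$

does not depend on the choice of $\sigma$ with $\chi_c(\sigma)=1$.

For fixed $\sigma$, the $2^k$ sets $Z_c$ with $\chi_c(\sigma)=1$ are disjoint and cover $Q$. Hence (9) becomes

$$
\sum_{c\in\bar D}\nu_c\chi_c(\sigma)=1\qquad\text{for all }\sigma\in D.
$$

*Step 3: types that do not occur.* Suppose that $c$ does not occur in $K$. We claim that $\nu_c=0$ for all sufficiently small $\delta$, whatever the choice of $y$.

Assume the contrary and fix $\sigma$ with $\chi_c(\sigma)=1$. Then there are $\delta_j\searrow0$ and $t^j\in Z_c$ with $|\psi_{\sigma_i}(\Gamma_i(t^j))|\le2\delta_j$ for all $i$. Let $w\in K$ be an accumulation point of $\Gamma(t^j)$. By property 1, $w_i\in A_{\sigma_i}$ for all $i$.

If $c_i=*$, then $w_i\notin\mathcal N$ because $\mathcal N$ is open, so $w_i\in A_{\sigma_i}\setminus\mathcal N=R_*$. If $c_i=\sigma_i$, then $w_i\in A_{\sigma_i}\cap\operatorname{cl}\mathcal N=R_{c_i}$. Thus $w\in K\cap C_c$, a contradiction.

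There are only finitely many types. For small $\delta$, the identity of Step 2 therefore involves only types occurring in $K$.

*Step 4: arbitrary grids.* For $0<\varepsilon<1/2$, replace each $s\in D_i$ by $\varepsilon+(1-2\varepsilon)s\in(0,1)$. This produces a new grid and a bijection $c\mapsto c^\varepsilon$ of types that preserves completeness.

If $c^\varepsilon$ occurs in $K$ along a sequence $\varepsilon\searrow0$, then $c$ occurs in $K$, by (4) and compactness. For small $\varepsilon$, the family of types occurring in $K$ thus contains $\{c\mid c^\varepsilon\text{ occurs in }K\}$. The latter family is complete by Steps 1 to 3. $\square$

If $D=\{\sigma\}$ is a single point, a family is complete exactly when it is nonempty. Theorem 3.3 then reduces to (5), which in turn implies M-stationarity and A-stationarity. The additional information for larger grids is that *the same integers $\nu_c$ work for all $\sigma$*.

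### 3.2 Admissible Conditions

A condition on $k$ biactive pairs should be usable in problems with further biactive indices, and it should not force us to give up (5) at those indices. This motivates the following definition.

**Definition 3.4** *A closed set $S\subseteq\mathbb R^{2k}$ is admissible if*

$$
W(z^*)\cap\big(S\times A_0^{\,q-k}\big)\ne\emptyset\tag{10}
$$

*for every $q\ge k$, every MPEC (1), and every local minimizer $z^*$ that satisfies MPEC-GCQ and has $\beta=\{1,\dots,q\}$.*

Constraints can be renumbered, and $G_i$ can be interchanged with $H_i$. An admissible condition may therefore be imposed on any $k$ biactive indices, with either $A_0$ or $A_1$ prescribed at each of the others.

The next theorem shows that admissibility is a topological property. Nothing can be gained from the convexity of $W(z^*)$ beyond Lemma 3.2.

**Theorem 3.5** *For a closed set $S\subseteq\mathbb R^{2k}$ the following statements are equivalent:*

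(a) *$S$ is admissible.*

(b) *Condition (10) holds at the origin for every program of the form (6) that has $q\ge k$ complementarity pairs and for which the origin is a global minimizer.*

(c) *For every $q\ge k$, the image of every Miranda map of order $q$ meets $S\times A_0^{q-k}$.*

**Proof.** Lemmas 2.2 and 3.2 show that (c) implies (a), and Lemma 2.3 shows that (a) implies (b).

Suppose that (c) fails. Then some Miranda map $\Gamma$ on $Q=[0,1]^q$ avoids the closed set $S':=S\times A_0^{q-k}$. Choose $\varepsilon>0$ such that no point within maximum-norm distance $\varepsilon$ of $\Gamma(Q)$ belongs to $S'$.

We will encode a piecewise affine approximation of $\Gamma$ in additional biactive pairs. Encoding piecewise affine maps by complementarity conditions is classical, see [3]. Here it has to be done in such a way that every branch keeps a multiplier.

*Step 1: approximation.* A *scheme* is a finite list of affine functions $\ell_j(t,x_1,\dots,x_{j-1})$, $j=1,\dots,N$. It defines functions on $Q$ by the recursion

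$$
x_j(t):=\ell_j\big(t,x_1(t),\dots,x_{j-1}(t)\big)_+ .
$$

Let $\mathcal V$ be the set of all functions $t\mapsto\ell(t,x(t))$, where $\ell$ is affine and $x(\cdot)$ comes from some scheme. Schemes can be concatenated and extended. Hence $\mathcal V$ is a vector space that contains the affine functions and is closed under taking positive parts.

By the lattice form of the Stone–Weierstrass theorem [16], a vector sublattice of $C(Q)$ that contains the constants and separates points is uniformly dense. This applies to $\mathcal V$.

By (8), the compact set $\{t\mid u_i(t)\le-\varepsilon\}$ misses the face $t_i=0$, and $\{t\mid v_i(t)\le-\varepsilon\}$ misses the face $t_i=1$. For sufficiently large $L>0$, the functions

$$
u_i(t)+Lt_i\qquad\text{and}\qquad v_i(t)+L(1-t_i)
$$

are therefore at least $-\varepsilon$ on $Q$. Approximate each of them to within $\varepsilon$ by an element of $\mathcal V$. Because of the lower bound, the error remains at most $\varepsilon$ when the approximation is replaced by its positive part. We obtain a single scheme and indices $j(i),j'(i)$ such that, for all $t\in Q$ and $i=1,\dots,q$,

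$$
|x_{j(i)}(t)-Lt_i-u_i(t)|\le\varepsilon,\qquad|x_{j'(i)}(t)-L(1-t_i)-v_i(t)|\le\varepsilon.\tag{11}
$$

*Step 2: a convex set.* Now regard $x\in\mathbb R^N$ as an independent variable. Define an affine map $E$ with values in $\mathbb R^{2(q+N)}$ by

$$
\begin{aligned}
E_i(t,x)&:=\big(x_{j(i)}-Lt_i,\ \ x_{j'(i)}-L(1-t_i)\big), && i=1,\dots,q,\\
E_{q+j}(t,x)&:=\big(x_j-\ell_j(t,x_1,\dots,x_{j-1}),\ \ -x_j\big), && j=1,\dots,N.
\end{aligned}
$$

The set $P:=E(Q\times\mathbb R^N_+)$ is convex. We claim that it misses $S'\times A_0^N$.

Note that $A_0=\{(u,v)\mid u\ge0,\ uv\ge0\}$. If $x\ge0$ and $E_{q+j}(t,x)\in A_0$, then $x_j-\ell_j\ge0$ and $x_j(x_j-\ell_j)=0$, so $x_j=(\ell_j)_+$. If this holds for all $j$, induction gives $x=x(t)$. By (11), the first $q$ pairs of $E(t,x)$ then form a point within distance $\varepsilon$ of $\Gamma(t)$. This point is not in $S'$, which proves the claim.

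*Step 3: the branches.* Let $\sigma\in\{0,1\}^{q+N}$. Put $t_i:=\sigma_i$ for $i\le q$, and define successively

$$
x_j:=\begin{cases}\ell_j(t,x_1,\dots,x_{j-1})_+&\text{if }\sigma_{q+j}=0,\\ 0&\text{if }\sigma_{q+j}=1.\end{cases}
$$

Then $x\ge0$. For $i\le q$, the component of $E_i(t,x)$ restricted by $B_\sigma$ equals $x_{j(i)}$ or $x_{j'(i)}$, and so it is nonnegative. The restricted component of $E_{q+j}(t,x)$ is nonnegative by the choice of $x_j$. Hence $E(t,x)\in P\cap B_\sigma$.

Form the program (6) from these $2^{q+N}$ points. By Lemma 2.3, the origin is a global minimizer and $W(0)\subseteq P$. By Step 2, $W(0)$ misses $S\times A_0^{q+N-k}$. Thus (b) fails. $\square$

In view of (b) and Lemma 2.3, the admissible sets stay the same if MPEC-GCQ is replaced in Definition 3.4 by MPEC-ACQ, by MPEC-MFCQ, or by MPEC-MFCQ together with affine data.

### 3.3 The Converse of the Multiplier Theorem

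For a family $\mathcal S\subseteq\bar D$ we write $C_{\mathcal S}:=\bigcup_{c\in\mathcal S}C_c$, and we call $\mathcal S$ admissible if $C_{\mathcal S}$ is. The following lemma turns an identity of the form (7) into a Miranda map.

**Lemma 3.6** *Let $k\ge3$, and suppose that $\bar D\setminus\mathcal S$ is complete. Then some Miranda map of order $k$ takes all its values in $Y:=\mathbb R^{2k}\setminus C_{\mathcal S}$.*

**Proof.** Let $\eta,\eta_*:[0,1]\to\mathbb R^2$ be injective parametrizations of the polygonal paths

$$
\eta:\ (1,-1)\to(-1,-1)\to(-1,1),\qquad\eta_*:\ (1,-1)\to(1,1)\to(-1,1).
$$

The path $\eta$ misses $R_*$. It meets each ray $R_s$, $s\in[0,1]$, exactly once, and it meets different rays at different points. The path $\eta_*$ misses all these rays.

For each $i$, subdivide $[0,1]$ into closed intervals $I_{i,s}$, $s\in D_i$, such that the parameter at which $\eta$ meets $R_s$ lies in the interior of $I_{i,s}$. Put $I_{i,*}:=[0,1]$ and $Q^c:=I_{1,c_1}\times\dots\times I_{k,c_k}$. The boxes $Q^\sigma$, $\sigma\in D$, are the $k$-cells of a cell decomposition of $Q=[0,1]^k$. Let $X$ be its $(k-1)$-skeleton.

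The map $\Phi(t):=(\eta(t_1),\dots,\eta(t_k))$ satisfies (8). By construction,

$$
\eta(t_i)\notin\bigcup_{s\in D_i\cup\{*\}}R_s\qquad\text{whenever $t_i$ is an endpoint of some }I_{i,s}.\tag{12}
$$

Hence $\Phi(X)\subseteq Y$. Condition (8) involves only boundary values. It therefore suffices to show that $\Phi|_{\partial Q}$ is null-homotopic in $Y$, since it then extends to a continuous map $Q\to Y$.

We first show that $\Phi|_{\partial Q^c}$ is null-homotopic in $Y$ for every $c\notin\mathcal S$. Let $\Phi^c$ arise from $\Phi$ by using $\eta_*$ in place of $\eta$ in the components with $c_i=*$. For $t\in Q^c$, the pair $\Phi^c_i(t)$ lies in no $R_s$ with $s\in(D_i\cup\{*\})\setminus\{c_i\}$. Thus $\Phi^c(Q^c)$ meets no cone $C_{c'}$ with $c'\ne c$, and so $\Phi^c(Q^c)\subseteq Y$.

If $t\in\partial Q^c$, then some $t_i$ is an endpoint of $I_{i,c_i}$, and for this $i$ we have $\Phi_i^c(t)=\Phi_i(t)=\eta(t_i)$. By (12), the segment from $\Phi(t)$ to $\Phi^c(t)$ lies in $Y$. Hence $\Phi|_{\partial Q^c}$ is homotopic in $Y$ to a map that extends over $Q^c$, as claimed.

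Since $Q$ is contractible, its $(k-1)$-skeleton $X$ is $(k-2)$-connected [13, Corollary 4.12]. As $k\ge3$, it is in particular simply connected, so spheres in $X$ define elements of $\pi_{k-1}(X)$ without a choice of base point. By the Hurewicz theorem [13, Section 4.2], the natural map $\pi_{k-1}(X)\to H_{k-1}(X;\mathbb Z)$ is an isomorphism.

Give all boxes the standard orientation. As cellular chains, $Q^c=\sum_{\sigma\in D}\chi_c(\sigma)Q^\sigma$. Completeness of $\bar D\setminus\mathcal S$ therefore provides integers $\nu_c$ with $Q=\sum_{c\notin\mathcal S}\nu_cQ^c$. Taking boundaries gives

$$
[\partial Q]=\sum_{c\notin\mathcal S}\nu_c\,[\partial Q^c]
$$

in $H_{k-1}(X;\mathbb Z)$, and hence in $\pi_{k-1}(X)$. The homomorphism $\pi_{k-1}(X)\to\pi_{k-1}(Y)$ induced by $\Phi$ annihilates every term on the right. It thus annihilates $[\partial Q]$. $\square$

**Theorem 3.7** *Let $k\ge1$, let $D$ be a grid, and let $\mathcal S\subseteq\bar D$. Then $\mathcal S$ is admissible if and only if $\bar D\setminus\mathcal S$ is not complete.*

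**Proof.** Suppose that $\mathcal S$ is not admissible, and let $z^*$ be a minimizer as in Definition 3.4 at which (10) fails for $S=C_{\mathcal S}$. Apply Theorem 3.3 with the grid $D\times\{0\}^{q-k}$. Every type $(c,c')$ occurring in $W(z^*)$ has $C_{c'}\subseteq A_0^{q-k}$, and therefore $c\notin\mathcal S$. Moreover, $\chi_{(c,c')}(\sigma,0)=\chi_c(\sigma)$. The identity (7) for the occurring types thus shows that $\bar D\setminus\mathcal S$ is complete.

Conversely, let $\bar D\setminus\mathcal S$ be complete. Consider the grid $D':=D\times\{0\}^2$ and the family $\mathcal S':=\mathcal S\times\{0,*\}^2$. Then $C_{\mathcal S'}=C_{\mathcal S}\times A_0^2$. The types $(c,*,*)$ with $c\notin\mathcal S$ lie outside $\mathcal S'$ and form a complete family for $D'$. Lemma 3.6 yields a Miranda map of order $k+2$ that avoids $C_{\mathcal S}\times A_0^2$. By Theorem 3.5, $\mathcal S$ is not admissible. $\square$

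The admissible families can be listed by duality. A *weight* is a function $\omega$ on $D$, with values in $\mathbb Z$ or in some $\mathbb Z/r\mathbb Z$, such that $\sum_{\sigma\in D}\omega(\sigma)\ne0$. We put

$$
\mathcal S_\omega:=\Big\{c\in\bar D\ \Big|\ \sum_{\sigma\in D}\chi_c(\sigma)\,\omega(\sigma)\ne0\Big\}.
$$

**Corollary 3.8** *A family $\mathcal S\subseteq\bar D$ is admissible if and only if it contains $\mathcal S_\omega$ for some weight $\omega$. In particular, under the assumptions of Theorem 3.3, some type in $\mathcal S_\omega$ occurs in $W(z^*)$ for every weight $\omega$.*

**Proof.** Let $U\subseteq\mathbb Z^D$ be the subgroup generated by the $\chi_c$ with $c\notin\mathcal S$. A weight with $\mathcal S_\omega\subseteq\mathcal S$ amounts to a homomorphism from $\mathbb Z^D$ to a cyclic group that vanishes on $U$ but not on the constant function $1$. The group $\mathbb Z^D/U$ is a direct sum of cyclic groups, so such a homomorphism exists if and only if $1\notin U$. Now apply Theorem 3.7. $\square$

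## 4 Comparison between Harder's Conditions [12] and the Coupled Conditions

Throughout this section $D=\{0,1\}^k$, so that every condition $W(z^*)\cap C_{\mathcal S}\ne\emptyset$ implies M-stationarity. We write types as words in the letters $0,1,*$. The *support* of a type $c$ is $\{i\mid c_i\ne*\}$.

For this grid, (5) says that the subcubes of the occurring types *cover* $D$. In Corollary 3.8 this corresponds to weights concentrated at one point. By Lemma 2.2 and Theorem 3.3, both the covering property and completeness hold exactly at the MPEC-linearized B-stationary points. The gain from Theorem 3.3 lies in the multipliers it guarantees, because a cover need not be complete. This happens already for two biactive indices.

**Example 4.1** Let $k=2$, and take the integer weight

$$
\omega(00)=-1,\qquad\omega(01)=\omega(10)=1,\qquad\omega(11)=0.
$$

Then $\mathcal S_\omega$ consists of all types except $0{*}$, ${*}0$ and $11$. These three types may thus be deleted simultaneously from the definition of M-stationarity, although they cover $D$. The set $C_{\mathcal S_\omega}$ contains none of the sets $A_{\sigma_1}\times A_{\sigma_2}$, so no single one of Harder's conditions implies the new condition.

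For a concrete instance, consider the program (6) with

$$
w^1=((0,-2),(1,1)),\qquad w^2=((1,1),(0,-2)),\qquad w^3=((-1,0),(-1,0)).
$$

These points have the types $0{*}$, ${*}0$ and $11$, respectively, so the origin is a global minimizer. They already satisfy all four conditions (5) with $\sigma\in\{0,1\}^2$. Theorem 3.3 forces a further M-multiplier.

Indeed, the convex combination with coefficients $\theta_1,\theta_2,\theta_3$ is

$$
\big((\theta_2-\theta_3,\ \theta_2-2\theta_1),\ (\theta_1-\theta_3,\ \theta_1-2\theta_2)\big),
$$

and the barycenter has type $00$.

No other type occurs. The types ${*}{*}$, ${*}1$ and $1{*}$ require $v_1,v_2\ge0$, which leaves only the point $w^3$. Type $01$ requires $\theta_2=\theta_3$ and $2\theta_2=\theta_1\le\theta_3$, which is impossible. Type $10$ is excluded by symmetry. The identity (7) is therefore

$$
\chi_{0*}+\chi_{*0}+\chi_{11}-\chi_{00}=1.
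$$

Its coefficients are unique, so negative coefficients cannot be avoided in Theorem 3.3.

The example is a special case of the following rule, in which one type of each nonempty support may be forbidden.

**Corollary 4.2** *Let $z^*$ be a local minimizer of (1) satisfying MPEC-GCQ. For each nonempty $J\subseteq\beta$, choose an arbitrary type $c^J$ with support $J$. Then a type different from all the $c^J$ occurs in $W(z^*)$. In particular, either $z^*$ is strongly stationary, or two different types with the same support occur.*

**Proof.** As a multilinear polynomial in $\sigma$, the function $\chi_{c^J}$ equals $\pm\prod_{i\in J}\sigma_i$ plus monomials belonging to proper subsets of $J$. Hence the constant $1$ and the functions $\chi_{c^J}$ are linearly independent, and the $c^J$ do not form a complete family. Theorem 3.3 gives the first assertion.

If the second assertion failed, the $c^J$ could be chosen to include all occurring types. $\square$

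Next we show that the $2^k$ conditions (5) with $\sigma\in\{0,1\}^k$ form only a small part of the minimal ones.

**Proposition 4.3** *There are at least $2^{2^{k-1}}$ admissible families $\mathcal S\subseteq\{0,1,*\}^k$ that are minimal with respect to inclusion.*

**Proof.** For $I\subseteq\{2,\dots,k\}$, let $e^I$ be the word indexed by $2,\dots,k$ that has $0$ on $I$ and $*$ elsewhere. The functions $\chi_{(*,e^I)}$ and $\chi_{(0,e^I)}$ are the multilinear monomials in $1-\sigma_1,\dots,1-\sigma_k$. They form a basis of $\mathbb Z^D$.

Let $\varphi$ be any of the $2^{2^{k-1}}$ maps that assign a value $\varphi(I)\in\{0,1\}$ to each $I$. Define a homomorphism $\mathbb Z^D\to\mathbb Z$ by

$$
\chi_{(*,e^I)}\mapsto1,\qquad\chi_{(0,e^I)}\mapsto\varphi(I).
$$

On functions independent of $\sigma_1$, this is evaluation at $\sigma=0$. It therefore corresponds to a weight $\omega$, and $\mathcal S_\omega$ contains no type $(*,c')$ in which the letter $1$ appears. Since $\chi_{(1,e^I)}\mapsto1-\varphi(I)$, the family $\mathcal S_\omega$ does not contain $(\varphi(I),e^I)$ either.

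Choose a minimal admissible family $\mathcal S\subseteq\mathcal S_\omega$. For each $I$ we have

$$
1=\chi_{(0,e^I)}+\chi_{(1,e^I)}+\sum_{c'}\chi_{(*,c')},
$$

where $c'$ runs through the words with support $I$ other than $e^I$. By Theorem 3.7, $\mathcal S$ contains one of the types in this identity. The only possibility is $(1-\varphi(I),e^I)$. Hence $\mathcal S$ determines $\varphi$. $\square$

The integrality of the coefficients in (7) carries information of its own.

**Example 4.4** Let $k=3$, and let $\omega:D\to\mathbb Z/2\mathbb Z$ be the indicator function of $\{100,010,001\}$. By Corollary 3.8, $\mathcal S_\omega$ is admissible. On the other hand,

$$
\chi_{0**}+\chi_{*0*}+\chi_{**0}-\chi_{000}+\chi_{110}+\chi_{101}+\chi_{011}+2\chi_{111}=2,
$$

and none of the types on the left belongs to $\mathcal S_\omega$. This optimality condition would thus not follow from a version of Theorem 3.3 with real coefficients.

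Finally, we point out a limit of our converse. The additional biactive indices in Definition 3.4 are essential for the "only if" part of Theorem 3.7.

**Example 4.5** Let $k=3$ and $\mathcal F:=\{0{*}{*},\ {*}0{*},\ 11{*},\ 000,\ 001\}$. This family is complete, with coefficients $1,1,1,-1,-1$, so its complement is not admissible. Nevertheless, a type outside $\mathcal F$ occurs at every local minimizer that satisfies MPEC-GCQ and has exactly three biactive indices.

Suppose otherwise. The vertices $010$, $100$ and $110$ must be covered, so the first three types of $\mathcal F$ occur. Let $P\subseteq W(z^*)$ be the convex hull of one point of each of these types. Then $P$ meets every $B_\sigma$, and $w_3\in R_*$ throughout $P$. The first three types alone do not form a complete family. By Theorem 3.3, $P$ therefore contains a point of $C_{000}\cup C_{001}$. This point also lies in $C_{00*}$, a contradiction.

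## 5 Summary

For the grid $D=\{0,1\}^k$, with $k=|\beta|$, and any admissible family $\mathcal S$, our results give the following chain of implications:

$$
\begin{aligned}
\text{local minimizer}\ &\overset{\text{MPEC-GCQ}}{\Longrightarrow}\ \text{MPEC-linearized B-stationary}\\
&\iff\ \text{the types occurring in }W(z^*)\text{ form a complete family}\\
&\ \Longrightarrow\ W(z^*)\cap C_{\mathcal S}\ne\emptyset\\
&\ \Longrightarrow\ \text{M-stationary}\ \Longrightarrow\ \text{A-stationary}.
\end{aligned}
$$

The implication from the first statement to the last, under MPEC-ACQ, is the theorem of Flegel and Kanzow. Harder's M-type conditions are the families $\mathcal S_\omega$ whose weight is concentrated at one point. General weights give conditions that couple the biactive pairs.

For every grid, the admissible families are exactly those containing some $\mathcal S_\omega$. For any other family, (10) fails at a global minimizer of an affine MPEC satisfying MPEC-MFCQ, in general with additional biactive indices. We have not classified the conditions that are necessary only for a fixed number of biactive indices. Example 4.5 shows that they form a strictly larger class.
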